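# Near-Optimal Question Selection from Few Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive synthesizer has to choose questions without enumerating its program domain. Existing selectors therefore work with sampled programs, and their guarantees cover a single round or assume an exact posterior. We bound the cost of the whole session. Suppose there are at most $m$ programs and $N$ questions, the target is drawn from the prior, the answers are correct, and the sampler is exact. Let $\mathrm{OPT}$ be the optimal expected number of questions. Our algorithm *PairSy* always returns a correct program. In expectation it asks $O(\mathrm{OPT}\log m)$ questions and uses $O(\mathrm{OPT}\log N)$ samples and synthesizer calls in total. It thus attains the approximation order of algorithms that read the entire instance, and its sample bound is optimal up to a factor $O(\log\log m)$. Given an upper estimate of the cost, a bounded-error variant also handles countably infinite domains. Finally, a black-box synthesizer that returns top-ranked consistent programs cannot replace the sampler. With polynomially many calls, the worst case is $\widetilde\Theta(\sqrt N)$ questions on domains that admit polylogarithmic strategies and have $\log m$ polylogarithmic in $N$.

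**Keywords:** Interaction, Program Synthesis, Sampling, Optimal Decision Tree

## 1 Introduction

A few examples rarely determine a program, so an interactive synthesizer asks the user for more. Ji et al. [15] formulated the problem of minimizing the expected number of such questions and showed that it is equivalent to building an optimal decision tree. When the answers of all $m$ programs are given as a table, the optimum can be approximated within $O(\log m)$ [11, 21], and a better order is NP-hard [5]. In synthesis the table is out of reach: the benchmarks of [15] contain up to $5.3\times10^{91}$ programs.

The algorithm *SampleSy* of Ji et al. samples programs consistent with the answers so far and asks the question that best splits the samples. Their experiments produced two surprises. Twenty samples per round were almost as good as five thousand. Results also remained good when the sampler was replaced by an enumerator of small programs. These findings raise two questions. How many samples does a near-optimal session need? Does it need a sampler at all?

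The analysis in [15] answers neither. It shows that one question is close to the greedy choice, using a number of samples quadratic in both the number of answers and the inverse accuracy. With few samples, the greedy choice can be poor. Take programs $1,\dots,m$ with a uniform prior, and two kinds of questions:

- A *bit question* returns one bit of the program's index.
- For each set $S$ of three programs, a *list question* returns the index if it lies in $S$, and 0 otherwise.

About $\log m$ bit questions identify the target. On three distinct samples, however, a list question always splits best. It eliminates at most three wrong programs unless it hits the target, so *SampleSy* with three samples asks $\Omega(m)$ questions.

The usual remedy is to estimate the greedy scores accurately. A good question may remove only a $1/\mathrm{OPT}$ fraction of the remaining mass, and finding it among $N$ questions takes about $\mathrm{OPT}\log N$ samples. This expense recurs every time the remaining mass halves, which happens about $\log m$ times.

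We show that it can be paid once for the whole session. Our algorithm, *PairSy*, keeps a weight for each question. It repeatedly samples two programs and doubles the weights of the questions that distinguish them, and it asks questions drawn according to the weights. The weights are never reset, even when the samples that produced them have been refuted. In the example, bit questions keep distinguishing pairs and soon outweigh the list questions.

The difficulty is that the useful questions change with every answer, so the weights seem to have no fixed object to learn. Such an object does exist: the questions that an optimal strategy would ask *on the unknown target*. At every moment, the target and two fresh samples are exchangeable. A symmetry argument then shows that the target's optimal questions separate two distinct samples with probability at least $2/3$. That small set of questions gains weight throughout the session.

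This paper makes the following contributions, all in the model of Section 2.

- *PairSy*, which on finite domains and for every prior asks $O(\mathrm{OPT}\log m)$ questions from $O(\mathrm{OPT}\log N)$ samples in expectation (Section 3).
- *PairEps*, which competes with strategies of error $\epsilon$ on countable domains. It has error at most $7\epsilon$ and needs an upper estimate of the cost (Section 4).
- A lower bound of $\Omega(\mathrm{OPT}\log N/\log R)$ samples for approximation ratio $R$. *PairSy* matches it for $C\log^2m\le R\le N$, where $C$ is a constant (Section 5.1).
- Nearly matching bounds of about $\sqrt N$ questions when a black-box synthesizer replaces the sampler (Section 5.2).

## 2 Question Selection with Oracle Access

### 2.1 Question Selection Problem

Let $\mathbb P,\mathbb Q,\mathbb A$ be the domains of programs, questions and answers, and let $\varphi$ be a prior on $\mathbb P$. We merge indistinguishable programs and add their probabilities. A program is then a function $p:\mathbb Q\to\mathbb A$, and $p=p'$ means that no question distinguishes the two. Write
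$$\Delta(p,p')=\{q\in\mathbb Q: p(q)\ne p'(q)\}.$$
The target $r$ is drawn from $\varphi$, and the user answers $q$ with $r(q)$. Unless stated otherwise the domains are finite, $N=|\mathbb Q|\ge2$, and the algorithm knows a number $m\ge|\mathbb P|\ge2$. We write $\log$ for the logarithm to base 2.

**Definition 2.1 (Question Tree).** A question tree $T$ has questions at its internal nodes and answers on its edges. Every program follows its own answers to a leaf, and no question repeats along a path. Let $path(T,p)$ be the set of questions that $p$ meets, and let $len(T,p)$ be its size. The tree is *exact* if different programs reach different leaves. Taking minima over exact trees, define
$$\mathrm{OPT}=\min_T\ \mathbb E_{r\sim\varphi}\,len(T,r),\qquad D=\min_T\ \max_p\ len(T,p).$$

Thus $\mathrm{OPT}\ge1$ is the cost of the optimal question selection function of [15]. That benchmark knows $\mathbb P$ and $\varphi$ and has unlimited time.

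### 2.2 Sampler and Synthesizer

Our algorithms see $\mathbb P$ and $\varphi$ only through two components.

**Definition 2.2 (Oracles).** The *sampler* returns an independent draw from $\varphi$ conditioned on the user's answers so far. The *synthesizer* takes any set of question-answer examples and returns two distinct programs consistent with them, or all consistent programs if there are fewer than two.

These are the sampler and the decider of [15], except that the decider also returns its witnesses and may be called on hypothetical examples. Returned programs are black boxes that can be evaluated and compared.

All proofs are in the appendices.

## 3 Algorithm I: *PairSy*

### 3.1 Overview

*PairSy* has a rate $s>0$ and a multiplier $\beta\ge2$. By default, $s=\ln m/\ln N$ and $\beta=2$. Put $h=\lceil16(1+\ln m)\rceil$.

**Algorithm 1** The controller of *PairSy*

```
 1: w ← uniform distribution on Q; credit[p] ← 0, k[p] ← 1 for all p (lazily)
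 2: loop
 3:    with probability s/(1+s):                          // ask step
 4:       draw q with probability proportional to w(q), and ask it
 5:    otherwise:                                         // draw step
 6:       p, p′ ← two samples
 7:       multiply w(q) by β for every q ∈ Δ(p, p′)
 8:       if p = p′ then
 9:          credit[p] ← credit[p] + s
10:          while p fits all answers and credit[p] ≥ h·k[p] do
11:             S ← Specify(p, k[p]);  k[p] ← 2·k[p]
12:             if S ≠ FAIL then
13:                ask the questions in S
14:                if p fits all answers then return p
```

Lines 3–7 learn which questions are useful. Lines 8–14 end the session. A program that is sampled twice in one step earns credit, and the credit pays for questions that either confirm or refute it.

### 3.2 Question Selection

The analysis starts from a fact about three random paths in a tree.

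**Lemma 3.1.** *Let $T$ be a question tree, and let $p_0,p_1,p_2$ be independent draws from any one distribution. Then*
$$\Pr[\Delta(p_1,p_2)\cap path(T,p_0)\neq\emptyset]\ \ge\ \tfrac23\Pr[p_1,p_2\text{ reach different leaves}].$$

We analyze a slightly more general form of Lines 3–7, which Section 4 also uses. In this *weighting process*, $\mathbb P$ and $\mathbb Q$ may be countable, and $w$ starts at any positive distribution $\mu$ on $\mathbb Q$. There is one more parameter $\theta\in(0,1]$. Whenever a draw step obtains $p=p'$, it keeps the pair with probability $\theta$ and otherwise draws a new pair. Between steps, a controller may ask other questions and call the oracles, but it may not change $w$. Algorithm 1 has uniform $\mu$ and $\theta=1$.

**Lemma 3.2.** *Let $T$ be a question tree and let $\tau$ be a stopping time of the weighting process. Let $Y$ count the draw steps, among the first $\tau$ steps, whose two programs reach different leaves of $T$. Then*
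$$\mathbb E\,Y\le\frac{3}{2\ln\beta}\ \mathbb E_{r\sim\varphi}\sum_{q\in path(T,r)}\left(\ln\frac1{\mu(q)}+\frac{\beta-1}{s}\ln\frac1{\theta\,\varphi(r)^2}\right).$$

Each question on the target's path is charged once for its own description length and once, at an adjustable rate, for the description length of the target.

### 3.3 Termination

Samples alone do not reveal whether some program of tiny probability is still consistent. For this we use specifying sets [12].

A set $S\subseteq\mathbb Q$ *specifies* a function $c:\mathbb Q\to\mathbb A$ if at most one program agrees with $c$ on $S$. Let $\sigma(c)$ be the least size of such a set. Following the answers of $c$ through an exact tree $T$, until a leaf or a missing edge, gives a specifying set. Hence $\sigma(c)\le D$ for every $c$, and $\sigma(p)\le len(T,p)$ for every program $p$.

Algorithm 2 finds such sets by the reweighting method of Clarkson [7] and of Brönnimann and Goodrich [4]. It asks the user nothing.

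**Algorithm 2** Specify$(c,k)$

```
1: u(q) ← 1 for every q ∈ Q
2: repeat ⌈6k ln N⌉ times
3:    S ← k·h independent questions, drawn proportionally to u
4:    call the synthesizer on {(q, c(q)) : q ∈ S}
5:    if it returns fewer than two programs then return S
6:    for the returned p, p′, double u on Δ(c, p) ∪ Δ(c, p′)
7: return FAIL
```

**Lemma 3.3.** *Any set returned by Specify$(c,k)$ specifies $c$ and has at most $kh$ elements. If $k\ge\sigma(c)$, the probability of FAIL is at most $1/4$.*

### 3.4 Properties of *PairSy*

**Theorem 3.4.** *Fix finite domains, any prior, $s>0$ and $2\le\beta\le N$. PairSy terminates with probability 1 and returns the target. Put*
$$M=\mathrm{OPT}\cdot\frac{\log N+(\beta/s)\log m}{\log\beta}.$$
*In expectation, PairSy takes $O(M)$ samples, asks $O(sM)$ questions, and makes $O(sM\log N/\log m)$ synthesizer calls.*

**Corollary 3.5.** *The following bounds hold in expectation for the whole session.*

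1. *With the default parameters, PairSy asks $O(\mathrm{OPT}\log m)$ questions and uses $O(\mathrm{OPT}\log N)$ samples and synthesizer calls.*
2. *With $s=1$ and $\beta=2$, which gives two samples per ask step on average, it asks $O(\mathrm{OPT}\log(mN))$ questions.*
3. *There is a constant $C$ such that, for $C\log^2m\le R\le N$, the parameters $\beta=\sqrt R$ and $s=\beta\ln m/\ln N$ give at most $R\cdot\mathrm{OPT}$ questions and $O(\mathrm{OPT}\log N/\log R)$ samples.*

The algorithm does not need to know $\mathrm{OPT}$. The bounds involve neither the number of answers nor the smallest prior probability.

When $\mathbb Q$ is an explicit list, such as the rows of a spreadsheet, the weights form an array. When $\mathbb Q$ consists of all bit strings of a given length, it is enough to store the sampled pairs: for $\beta=2$, the weight of $q$ is proportional to $2^{n(q)}$, where $n(q)$ counts the stored pairs that $q$ distinguishes. If programs run in polynomial time, drawing a question is then uniform generation of a pair $(q,j)$ with $1\le j\le2^{n(q)}$. With an NP oracle this takes expected time polynomial in the stored data [3]. The same applies to Algorithm 2.

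## 4 Algorithm II: *PairEps*

### 4.1 Question Selection with Bounded Error

Ji et al. also allow a strategy to return a wrong program with probability at most $\epsilon$. Such a strategy is a question tree with a program at each leaf, and they call it *$\epsilon$-unsafe*. They bound the error of their algorithm *EpsSy*, but do not compare its number of questions with the optimum.

In this section $\mathbb P$ and $\mathbb Q$ may be countably infinite. Fix $0<\epsilon\le1/2$ and a positive distribution $\mu$ on $\mathbb Q$, for instance that of a random input generator. Define the weighted cost
$$\Lambda(T)=\mathbb E_{r\sim\varphi}\sum_{q\in path(T,r)}\ln\frac1{\epsilon\,\mu(q)\,\varphi(r)^2}.$$

### 4.2 Algorithm *PairEps*

*PairEps* takes a positive integer $c$ and needs no synthesizer. It runs the weighting process with $s=1$, $\beta=2$ and $\theta=\epsilon$. For $j=0,1,\dots$, it performs a test after $t_j=2^jc$ steps. The test takes $n_j+1$ fresh samples, where $n_j=\lfloor1/(2^j\epsilon)\rfloor$. If they are all equal, *PairEps* returns that program.

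### 4.3 Properties of *PairEps*

**Theorem 4.1.** *Suppose that $c\ge18\Lambda(T)$ for some $\epsilon$-unsafe tree $T$. Then PairEps errs with probability at most $7\epsilon$. In expectation it asks at most $c\,(8+5\log(1/\epsilon))$ questions and takes $O(c\,\epsilon^{-1}\log(1/\epsilon))$ samples.*

For finite domains and uniform $\mu$, let $\mathrm{OPT}_\epsilon$ be the least expected length of an $\epsilon$-unsafe tree. Inequality (3) in Appendix A shows that some $c=O(1+\mathrm{OPT}_\epsilon\log(mN/\epsilon))$ satisfies the hypothesis. If the supplied $c$ is too small, the error bound is not guaranteed.

## 5 The Role of the Sampler

### 5.1 The Number of Samples

The next theorem holds even for strategies that know $\mathbb P$ completely.

**Theorem 5.1.** *Let $b$ be a prime power, and let $d\ge1$ and $k\ge2$ be integers. There are domains with $N=db^k$ and $|\mathbb P|\le2N$, and a family of priors, each with $d/2\le\mathrm{OPT}\le d$, such that the following holds. Suppose a strategy is correct with probability 1 under every prior in the family, and learns about the prior only from the sampler and the user. Then under some prior in the family it asks at least $bd/256$ questions in expectation, or takes at least $dk/2048$ samples in expectation.*

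For $R\ge2$, choose $b$ to be a power of two in $(256R,512R]$, and choose $d\le b^k$. A strategy with ratio $R$ must then take $\Omega(\mathrm{OPT}\log N/\log R)$ samples. So the sample bound of Corollary 3.5(3) is optimal up to a constant, and that of Corollary 3.5(1) is optimal up to a factor $O(\log\log m)$.

### 5.2 Synthesizers in Place of Samplers

Section 6.5 of [15] suggests using an ordinary synthesizer, which returns its top-ranked programs, as the sampler. No polylogarithmic guarantee is possible for this approach, however the selector combines polynomially many calls.

**Theorem 5.2.** *For infinitely many $N$ there is a family of instances with binary answers, a uniform prior, a ranking of the programs, and $D,\log|\mathbb P|=O(\log^8N)$, such that the following holds. Suppose a strategy accesses the program domain only through at most $N^{(\log N)/9}$ synthesizer calls. Each call returns the $N$ highest-ranked programs consistent with the given examples, or all of them if there are fewer. If the strategy errs with probability at most $1/2$ on every instance, then on some instance it asks $\Omega(\sqrt N/\log^4N)$ questions in expectation.*

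On the same instances, *PairSy* uses polylogarithmically many questions, samples and calls. The exponent $1/2$ is the right one.

**Theorem 5.3.** *Given $m$ and $D$, there is an always-correct strategy that takes no samples. In expectation it asks $O(\sqrt{ND}\log m)$ questions and makes $O(\sqrt{ND}\log N)$ synthesizer calls.*

Theorem 5.2 is about the example-based interface. It does not cover selectors that inspect the grammar, or solvers that optimize an objective supplied by the selector.

## 6 Related Work

**Question selection in synthesis.** Jha et al. [13] ask for an input that distinguishes two consistent programs. Ji et al. [15] introduced the optimization problem and the sampler-based design on which we build. Later work develops cheaper selection objectives [14] and richer question formats [2]. Chan and Cotterell [6] use language-model priors. They bound the session length in terms of the information guaranteed by each answer, assuming the exact posterior. To our knowledge, Corollary 3.5 is the first logarithmic approximation whose total number of samples is $O(\mathrm{OPT}\log N)$.

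**Optimal decision trees.** Gupta, Nagarajan and Ravi [11] obtain ratio $O(\log m)$ for arbitrary priors and answers, and Zhuo and Nagarajan [21] give a simple algorithm with ratio $8(1+\ln m)$. Both read the full table. We keep the order of the ratio and reduce the access needed.

**Active learning by sampling.** Query by Committee [8] also compares two posterior samples, and its guarantee assumes a lower bound on the information gain. Tosh and Dasgupta [19] score questions on batches of sampled pairs and give bounds in terms of the splitting index. Katz-Samuels et al. [16] implement greedy rules with a sampling oracle and compare them with worst-case optima. Our potential function is a variant of the edge weights of Golovin, Krause and Ray [9]. Exchanging the target with a posterior sample is a standard step in the analysis of Thompson sampling [18].

**Multiplicative weights.** The closest algorithmic idea is LearnOrCover, by Gupta, Kehne and Levin [10], for set cover in random order. There, each step either covers many elements or moves the weights toward a fixed optimal cover. Our benchmark is an adaptive tree, and the programs that a question eliminates depend on the unknown target. Lemma 3.1 supplies a fixed comparison set in this setting.

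**Oracle lower bounds.** Limits of consistency and optimization oracles are known for online prediction [1, 17]. Wu [20] proves a separation for transductive prediction with polynomially many weighted optimization calls. Those learners must predict on a sequence chosen by an adversary. A selector chooses its own questions, so Theorem 5.2 has to provide a short identifying strategy and also keep it hidden.

## 7 Conclusion

A selector with an exact sampler and a synthesizer can come within $O(\log m)$ of the optimal number of questions after seeing $O(\mathrm{OPT}\log N)$ programs in expectation. Substantially fewer samples do not suffice, and a black-box ranking synthesizer cannot replace them. These results assume correct answers and a target drawn from the sampler's prior. We have not evaluated the algorithms experimentally.

## Appendices

### A Proofs for Section 3

**Proof of Lemma 3.1.** Let $E$ be the event that $p_1$ and $p_2$ reach different leaves. On $E$, the question at the node where their paths separate belongs to $\Delta(p_1,p_2)$. Let $B_0$ be the event that $E$ holds and $p_0$ does not visit this node. In other words, $p_0$ leaves the other two strictly before they leave each other. Define $B_1$ and $B_2$ by permuting the roles.

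The three events are disjoint and equally likely. Each forces three different leaves, so each is contained in $E$. Hence $\Pr[B_0]\le\Pr[E]/3$. On $E\setminus B_0$ the intersection in the lemma is nonempty. ∎

**Proof of Lemma 3.2.** By monotone convergence we may assume that $\tau$ is bounded. Number the steps from 0. Let $\mathcal F_t$ be the algorithm's history before step $t$, let $V_t$ be the set of programs consistent with it, and let $\pi_t$ be $\varphi$ conditioned on $V_t$.

A given history is equally likely under all targets in $V_t$ and impossible under the others. So given $\mathcal F_t$, the target has law $\pi_t$. The random choices of step $t$ are independent of the target given $\mathcal F_t$.

Let $W_t$ be the total weight and $x_t=w_t/W_t$. Put
$$\delta_t=1-\sum_p\pi_t(p)^2,\qquad z_t=\delta_t+\theta(1-\delta_t).$$
A draw step ends with a given ordered pair $p\ne p'$ with probability $\pi_t(p)\pi_t(p')/z_t$. Write $\Delta_t$ for the set of questions that distinguish its final pair.

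*The target's questions gain weight.* Let $Y'$ count the draw steps $t<\tau$ in which $\Delta_t$ meets $path(T,r)$. Both events in Lemma 3.1 involve only pairs of distinct programs, so redrawing multiplies both probabilities by $1/z_t$. Applying that lemma given $\mathcal F_t$, with $p_0=r$, and summing over $t$ gives $\mathbb EY\le\frac32\mathbb EY'$.

If the weight of $q$ has been multiplied $n(q)$ times, then $\mu(q)\beta^{n(q)}\le W_\tau$. Therefore
$$Y'\le\sum_{q\in path(T,r)}n(q)\le\frac1{\ln\beta}\sum_{q\in path(T,r)}\Big(\ln\frac1{\mu(q)}+\ln W_\tau\Big).\tag{1}$$

*The total weight grows slowly.* With the first sum over ordered pairs, define
$$\Psi_t=\sum_{p\ne p'\in V_t}\varphi(p)\varphi(p')+\theta\sum_{p\in V_t}\varphi(p)^2=\varphi(V_t)^2z_t .$$
This quantity never increases, and $\theta\varphi(r)^2\le\Psi_t\le1$.

Let $g_t(q)$ be the probability, given $\mathcal F_t$, that a draw step at time $t$ would have $q\in\Delta_t$. It equals the fraction of $\Psi_t$ contributed by pairs that $q$ distinguishes. Any answer to $q$ removes at least one member of each such pair. So an ask step with question $q_t$ gives $\Psi_{t+1}\le(1-g_t(q_t))\Psi_t$. On every run,
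$$\sum_{\text{ask steps }t<\tau}g_t(q_t)\le L(r):=\ln\frac1{\theta\varphi(r)^2}.$$

Put $\gamma_t=\sum_qx_t(q)g_t(q)$, and condition on $r$ and $\mathcal F_t$. In an ask step, $g_t(q_t)$ has mean $\gamma_t$. In a draw step, $x_t(\Delta_t)$ has the same mean $\gamma_t$. An ask step is $s$ times as likely as a draw step. Hence
$$\mathbb E\Big[\sum_{\text{draw steps }t<\tau}x_t(\Delta_t)\ \Big|\ r\Big]\le\frac{L(r)}s .$$
We have $W_0=1$, and a draw step multiplies the total weight by $1+(\beta-1)x_t(\Delta_t)$. Thus $\mathbb E[\ln W_\tau\mid r]\le(\beta-1)L(r)/s$. Take expectations in (1), first given $r$ and then over $r$. ∎

**Proof of Lemma 3.3.** The first claim follows from Lines 3–5 of Algorithm 2. For the second, fix a function $c$ and a distribution $x$ on $\mathbb Q$, and let $S$ consist of $n$ independent draws from $x$. Take the maximum of the empty set to be 0. A union bound gives
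$$\mathbb E\max\{x(\Delta(c,p)):p\in\mathbb P\text{ agrees with }c\text{ on }S\}\le\int_0^\infty\min(1,me^{-na})\,da=\frac{1+\ln m}n.\tag{2}$$

Let $J=\lceil6k\ln N\rceil$. By (2), each iteration increases $\ln u(\mathbb Q)$ by at most $2(1+\ln m)/(kh)\le1/(8k)$ in expectation. The final value of $\ln(u(\mathbb Q)/N)$ is therefore nonnegative with mean at most $J/(8k)$.

Let $S^*$ specify $c$, with $|S^*|\le k$. Every doubled set meets $S^*$, since otherwise two programs would agree with $c$ on $S^*$. On FAIL, some member of $S^*$ thus has weight at least $2^{J/k}$, and
$$\ln(u(\mathbb Q)/N)\ge\frac Jk\Big(\ln2-\frac16\Big)\ge\frac J{2k}.$$
Markov's inequality bounds the probability of this by $1/4$. ∎

**Proof of Theorem 3.4.** A returned program $p$ agrees with $r$ on a set that specifies $p$, so $p=r$.

Let $T$ be an optimal exact tree. After deleting nodes that split no programs, $len(T,p)\le m$ for all $p$. Since $\ln(1/\varphi(r))\le2\ln m+1/(m^2\varphi(r))$, every tree with this depth bound satisfies
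$$\mathbb E_r\Big[len(T,r)\ln\frac1{\varphi(r)}\Big]\le2\ln m\cdot\mathbb E_r\,len(T,r)+1.\tag{3}$$

Divide the draw steps of the session into three kinds.

- $Y$ steps have $p\ne p'$. Since $T$ is exact, Lemma 3.2 and (3) give $\mathbb EY=O(M)$.
- $X$ steps have $p=p'\ne r$. Given the history, $r,p,p'$ are independent and identically distributed. So this event is as likely as each of $r=p\ne p'$ and $r=p'\ne p$. Those two are disjoint subevents of $p\neq p'$, and hence $\mathbb EX\le\mathbb EY/2$.
- $Z$ steps have $p=p'=r$. Draw in advance the outcomes of Specify$(r,k)$ for $k=1,2,4,\dots$, and let $\kappa$ be the first $k$ that succeeds. The session ends once $credit[r]\ge h\kappa$, so $Z\le h\kappa/s+1$. Lemma 3.3 gives $\mathbb E[\kappa\mid r]\le2\sigma(r)\sum_{j\ge0}2^j4^{-j}=4\sigma(r)$. Hence $\mathbb EZ\le4h\,\mathrm{OPT}/s+1=O(M)$, using $\beta\le N$ and $\mathrm{OPT}\ge1$.

The number $n=X+Y+Z$ of draw steps thus has mean $O(M)$, and there are $2n$ samples. The type of each step is chosen by a fresh coin, so the expected number of ask steps is $s\,\mathbb En$. In particular, the session ends with probability 1.

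The total credit is at most $sn$. Line 13 runs at most once for each program, because that program is then returned or refuted, and it asks at most $credit[p]$ questions. So the expected number of questions is at most $2s\,\mathbb En$.

Finally, the values of $k$ tried for $p$ sum to at most $2\,credit[p]/h$. This gives $O(sn\log N/h)$ synthesizer calls. ∎

Corollary 3.5 follows by substitution. In its third part the number of questions is $O(\mathrm{OPT}\sqrt R\log m)$, which is at most $R\cdot\mathrm{OPT}$ when $C$ is large enough.

### B Proof of Theorem 4.1

For the analysis, let the steps and tests continue after a program is returned. Let $\rho$ be the time of the return. We use $\pi_t,\delta_t,z_t$ from Appendix A.

Let $b_t$ be the $\pi_t$-mass of the programs on which $T$ errs. Then $b_t$ is a martingale with $b_0\le\epsilon$. Each $\pi_t(p)$ is a martingale, so $\delta_t$ is a bounded supermartingale. Let $\tau$ be the first $t$ with $\delta_t\le\max(\epsilon,4b_t)$.

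If two distinct programs reach the same leaf, $T$ errs on at least one of them. For $t<\tau$, a draw step therefore yields two different leaves with probability at least
$$\frac{\delta_t-2b_t}{z_t}\ge\frac{\delta_t/2}{\delta_t+\epsilon}\ge\frac14 .$$
Each step is a draw step with probability $1/2$. By Lemma 3.2,
$$\mathbb E\tau\le8\,\mathbb EY\le\frac{12}{\ln2}\Lambda(T)\le c.$$
Optional stopping for $b_t$, and the doubling of the times $t_j$, give
$$\mathbb E\delta_\tau\le5\epsilon,\qquad\sum_jt_j\Pr[\tau>t_j]\le2\,\mathbb E\tau\le2c.\tag{4}$$

*Error.* Condition on the history just before test $j$, and write $\pi=\pi_{t_j}$. The test accepts with probability $a_j=\sum_p\pi(p)^{n_j+1}$. It accepts a wrong program with probability
$$e_j=\sum_p\pi(p)^{n_j+1}(1-\pi(p)).$$
First, $e_j\le\max_{x\in[0,1]}x^{n_j}(1-x)\le1/(n_j+1)\le\epsilon t_j/c$. By (4), tests before time $\tau$ contribute error at most $2\epsilon$.

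Second, $x^{n_j}$ is nondecreasing and $1-x$ is decreasing, so Chebyshev's association inequality under $\pi$ gives $e_j\le a_j\delta_{t_j}$. Returns at or after time $\tau$ therefore contribute at most
$$\mathbb E[\delta_\rho\mathbf 1_{\rho\ge\tau}]\le\mathbb E\,\delta_{\max(\rho,\tau)}\le\mathbb E\delta_\tau\le5\epsilon.$$
The total error is at most $7\epsilon$.

*Cost.* Given the history, test $j$ rejects with probability at most $n_j\delta_{t_j}$. Its overall rejection probability is thus at most
$$\Pr[\tau>t_j]+n_j\,\mathbb E\delta_\tau\le\Pr[\tau>t_j]+5\cdot2^{-j}.$$
A rejection adds $t_j$ steps. Test $J=\lfloor\log(1/\epsilon)\rfloor+1$ has $n_J=0$ and always accepts. By (4), $\mathbb E\rho\le c+2c+5cJ$, which gives the bound on questions. Each step takes at most $2/\epsilon$ samples in expectation, and the tests take $O(1/\epsilon)$ in total. ∎

### C Proof of Theorem 5.1

*Instances.* Let $\mathbb Q=\{1,\dots,d\}\times\mathbb F_b^k$, and call the first coordinate the *group*. There is one program $(i,H)$ for every group $i$ and affine hyperplane $H\subset\mathbb F_b^k$. A question $(i,x)$ with $x\in H$ *hits* this program, and the answer is then the program's name. All its other answers are 0. Thus $|\mathbb P|=db(b^k-1)/(b-1)\le2N$.

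Choose points $x_1,\dots,x_d$ independently and uniformly. The prior is uniform on the programs $(i,H)$ with $x_i\in H$. Asking every $(i,x_i)$ shows that $\mathrm{OPT}\le d$. An exact tree must ask a question in the target's group and sees only zeros before doing so. Hence $\mathrm{OPT}\ge d/2$.

*The zero run.* Run the strategy with every answer equal to 0. Implement its sampler by rejection from a stream of independent draws from the prior. Cut the run just before it would exceed one of three limits: $bd/32$ questions, $dk/256$ samples, or $dk/16$ stream elements.

Let $A$ be the set of questions asked, and $A_i$ its part in group $i$. The set $A$ is determined by the strategy's coins and the first $\lfloor dk/16\rfloor$ stream elements. Let $\alpha$ be the prior mass of the programs hit by $A$. Any point other than $x_i$ lies on less than a $1/b$ fraction of the hyperplanes through $x_i$. So
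$$\alpha\le\frac1d\sum_i\Big(\mathbf 1[(i,x_i)\in A]+\frac{|A_i|}b\Big).$$

Given the stream prefix, $x_i$ is uniform on the intersection of the hyperplanes seen in group $i$. At most $d/16$ groups have $k$ or more such hyperplanes. In every other group the intersection has at least $b$ points, so $(i,x_i)\in A$ with probability at most $|A_i|/b$. Therefore
$$\mathbb E\alpha\le\frac1{16}+\frac{2}{bd}\cdot\frac{bd}{32}=\frac18,\qquad\Pr[\alpha>1/2]\le\frac14 .$$

While at most half of the mass has been hit, each sample uses at most two stream elements in expectation. By Markov's inequality, the probability that $\alpha\le1/2$ and the stream limit cuts the run is at most $1/8$.

When $\alpha\le1/2$, at least two programs of positive prior remain, so a correct strategy almost surely has not returned. Hence, with probability at least $5/8$, we have $\alpha\le1/2$ and the run is cut by the question limit or the sample limit.

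*The real run.* Given $x_1,\dots,x_d$, the target is independent of the zero run, and the two runs coincide until the target is hit. So the real run exceeds one of those two limits with probability at least $5/16$. For some choice of the points, one particular limit is exceeded with probability at least $1/8$. This gives the stated expectations. ∎

### D Proofs for Section 5.2

**Proof of Theorem 5.2.** We arrange the programs in a long sequence of layers. Each layer can imitate the later ones on almost any example set that the strategy is able to construct. A few hidden questions identify the layer by binary search.

*Layout.* Take a large integer $\ell$ and put
$$L=2^\ell,\qquad K=\ell^3,\qquad g=3\ell^2K(K+1).$$
Consider the complete binary tree with leaves $1,\dots,L$ from left to right. Each node $v$ has a block $Q_v$ of questions.

- The block of leaf $i$ has $8gL$ questions and contains a *gate* $G_i$ of $g$ questions.
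- Suppose the left and right children $v0,v1$ of $v$ have blocks of size $n$. Then $Q_v=Q_{v0}\sqcup U_v$ and $U_v=Q_{v1}\sqcup I_v\sqcup O_v$, where $|I_v|=K+1$ and $|O_v|=\lceil2n/\ell\rceil$.

The root block is $\mathbb Q=\{1,\dots,N\}$. For large $\ell$ we have $|O_v|\ge|U_v|/\ell$ and $|Q_v|\le2n(1+2/\ell)$. Hence $L^2\le N\le8e^2gL^2<2^{3\ell}$, and $L=\Omega(\sqrt N/\log^4N)$. The gates and the sets $I_u$ inside any $U_v$ occupy at most a fraction $2g/(8gL)=1/(4L)$ of it.

Assign the questions to this layout by a uniformly random permutation. Independently, choose a uniformly random *key* $Z_i\subseteq G_i$ for each leaf.

*Programs.* We identify a program with the set of questions on which it answers 1. An internal node is *open* for leaf $i$ if its left subtree contains $i$. It is *passed* if all leaves of its left subtree precede $i$. Put
$$F_i=\bigsqcup_{v\text{ open for }i}U_v,\qquad B_i=\bigcup_{j<i}Z_j\ \cup\bigcup_{v\text{ passed for }i}I_v .$$
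The sets $B_i$, $G_i$ and $F_i$ are pairwise disjoint.

Split a string $y\in\{0,1\}^g$ into $3\ell^2K$ groups of $K+1$ bits. Read the parities of the groups as $\ell$ lists, one for each depth, each holding $K$ numbers of $3\ell$ bits. Let $M_v(y)$ be the set of numbers in the list for the depth of $v$ that belong to $U_v$. Let $G_i[y]$ be the subset of $G_i$ with indicator vector $y$, in the numerical order of $\mathbb Q$. Layer $i$ consists of the programs
$$p_{i,y}=B_i\ \cup\ G_i[y]\ \cup\bigcup_{v\text{ open for }i}M_v(y).$$
Rank the programs by increasing $i$, and then by $y$.

At an ancestor $v$ of leaf $i$, the program $p_{i,y}$ contains all of $I_v$ if $i$ is to the right, and at most $K$ members of $I_v$ otherwise. So $\ell(K+1)$ questions find $i$, and $g$ more find $y$. The programs are therefore distinct, and $D$ and $\log|\mathbb P|$ are $O(\ell^8)$.

We use three properties.

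**(a)** *If $j>i$, then $p_{j,y}\setminus F_i=B_i\cup Z_i$.* The block of every leaf after $i$ lies in $F_i$. So does $U_u$ for every node $u$ that is not passed for $i$, and this includes all nodes open for $j$. What remains of $p_{j,y}$ is $B_i\cup Z_i$.

**(b)** *If $j>i$ and $v$ is open for $i$, then $|p_{j,y}\cap U_v|\le K$ or $p_{j,y}\cap O_v=\emptyset$.* The first alternative holds when $v$ is open for $j$. Otherwise, $O_v$ could meet $p_{j,y}$ only through a set $M_u(y)$, with $u$ open for $j$ and $v$ in the right subtree of $u$. That would place $i$ after $j$.

**(c)** *Prescribe at most $K$ bits of $y$, and prescribe for each $v$ open for $i$ a subset of $U_v$ of size at most $K$. At least $N$ strings $y$ have these bits and have these subsets as their $M_v(y)$.* Pad the lists with the number 0. Each group has a free bit, so all parities can be set. This leaves at least $2^{g-K-3\ell^2K}\ge N$ solutions.

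*The ideal run.* Let $\mathcal H_i$ reveal the sets $U_v$ for $v$ open for $i$, the place in the layout of every question outside $F_i$, and the keys $Z_1,\dots,Z_{i-1}$. This information grows with $i$ and determines layers $1,\dots,i$. Given $\mathcal H_i$, the key $Z_i$ is uniform, and the layout inside each open $U_v$ is uniformly permuted.

Call the period after $i-1$ answers *stage $i$*. In the ideal run, synthesizer calls in stage $i$ are answered from layers $1,\dots,i$ only. The $i$th question is answered 1 exactly when it lies in $B_i\cup Z_i$. The run is cut before question $L/4+1$. Every call and question made in stage $i$ is determined by $\mathcal H_i$ and the strategy's coins. The ideal run does not depend on the target's index $(j,y)$.

*Comparing synthesizer calls.* Call an example set submitted in stage $i$ *lucky* if one of the following holds:

- It constrains more than $K$ questions of $G_i$, all in agreement with $Z_i$.
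- For some open $v$, it has more than $K$ positive examples in $U_v$ and none in $O_v$.

Given $\mathcal H_i$, the probability of being lucky is at most $2^{-K}+\ell(1-1/\ell)^K\le2^{-\ell^3}+\ell e^{-\ell^2}$. There are at most $N^{(\log N)/9}\le2^{\ell^2}$ calls, so with probability $1-o(1)$ none is lucky.

Suppose that an example set is not lucky and is consistent with a program in a layer after $i$. By (a), it constrains at most $K$ questions of $G_i$, and it agrees with $B_i$ outside $F_i\cup G_i$. By (b), it has at most $K$ positive examples in each open $U_v$. By (c), at least $N$ programs of layer $i$ are consistent with it. They outrank all later layers. Thus the real and ideal replies agree on every call that is not lucky.

*Comparing answers.* The target $p_{j,y}$ has $j>L/4$ with probability $3/4$. In that case, by (a), the $i$th answers can differ only if the question lies in $F_i\cap p_{j,y}$. The question must then be a member of $F_i$ that belongs to a gate or a set $I_u$, or it must appear in the lists of $y$. The first event has probability at most $1/(4L)$. The second has probability at most $\ell K/2^{3\ell}$, because $y$ is uniform and independent of the ideal run. Over $L/4$ questions the total is at most $1/16+o(1)$.

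*Conclusion.* The ideal run returns the target with probability at most $1/|\mathbb P|$. So the real run returns the target within $L/4$ questions with probability at most $1/4+1/16+o(1)\le1/3$. A strategy that is correct with probability at least $1/2$ therefore asks more than $L/4$ questions with probability at least $1/6$. For some layout and keys, its expected number of questions is at least $L/24$. ∎

**Proof of Theorem 5.3.** Ask $\lceil\sqrt{ND}\,(1+\ln m)\rceil$ independent uniform questions, and let $c$ be a consistent program returned by the synthesizer. Inequality (2), with $r$ as the fixed function, gives $\mathbb E|\Delta(c,r)|\le\sqrt{N/D}$.

Now proceed in rounds. Call Specify$(c,D)$ until it returns a set $S$, and ask the questions in $S$. If all answers agree with $c$, then $r$ is the only program consistent with them, and one more synthesizer call returns it. Otherwise, correct $c$ at the mismatches. The corrected function need not be a program, but $\sigma(c)\le D$ still holds.

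Every round except the last shrinks $\Delta(c,r)$, so the expected number of rounds is at most $\sqrt{N/D}+1$. By Lemma 3.3, a round costs at most $Dh$ questions and $O(D\log N)$ expected calls. Since $D\le N$, both bounds follow. ∎

## References

[1] I. Attias, S. Hanneke, and A. Ramaswami. 2025. Tradeoffs between Mistakes and ERM Oracle Calls in Online and Transductive Online Learning. arXiv:2506.00135.

[2] C. Barnaby, D. Ding, O. Bastani, and I. Dillig. 2026. Choose, Don't Label: Multiple-Choice Query Synthesis for Program Disambiguation. arXiv:2604.08792.

[3] M. Bellare, O. Goldreich, and E. Petrank. 2000. Uniform Generation of NP-Witnesses Using an NP-Oracle. *Information and Computation* 163, 2.

[4] H. Brönnimann and M. T. Goodrich. 1995. Almost Optimal Set Covers in Finite VC-Dimension. *Discrete & Computational Geometry* 14.

[5] V. T. Chakaravarthy, V. Pandit, S. Roy, P. Awasthi, and M. K. Mohania. 2011. Decision Trees for Entity Identification: Approximation Algorithms and Hardness Results. *ACM Transactions on Algorithms* 7, 2.

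[6] R. S. M. Chan and R. Cotterell. 2026. Interactive Program Induction with Language Model Priors. arXiv:2611.18485.

[7] K. L. Clarkson. 1995. Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *Journal of the ACM* 42, 2.

[8] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. 1997. Selective Sampling Using the Query by Committee Algorithm. *Machine Learning* 28.

[9] D. Golovin, A. Krause, and D. Ray. 2010. Near-Optimal Bayesian Active Learning with Noisy Observations. In *NIPS*.

[10] A. Gupta, G. Kehne, and R. Levin. 2021. Random Order Online Set Cover Is as Easy as Offline. In *FOCS*.

[11] A. Gupta, V. Nagarajan, and R. Ravi. 2017. Approximation Algorithms for Optimal Decision Trees and Adaptive TSP Problems. *Mathematics of Operations Research* 42, 3.

[12] T. Hegedűs. 1995. Generalized Teaching Dimensions and the Query Complexity of Learning. In *COLT*.

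[13] S. Jha, S. Gulwani, S. A. Seshia, and A. Tiwari. 2010. Oracle-Guided Component-Based Program Synthesis. In *ICSE*.

[14] R. Ji, C. Kong, Y. Xiong, and Z. Hu. 2023. Improving Oracle-Guided Inductive Synthesis by Efficient Question Selection. *PACMPL* 7, OOPSLA1.

[15] R. Ji, J. Liang, Y. Xiong, L. Zhang, and Z. Hu. 2020. Question Selection for Interactive Program Synthesis. In *PLDI*.

[16] J. Katz-Samuels, B. Mason, K. Jamieson, and R. Nowak. 2021. Practical, Provably-Correct Interactive Learning in the Realizable Setting: The Power of True Believers. In *NeurIPS*.

[17] A. Kozachinskiy and T. Steifer. 2024. Simple Online Learning with Consistent Oracle. In *COLT*.

[18] D. Russo and B. Van Roy. 2014. Learning to Optimize via Posterior Sampling. *Mathematics of Operations Research* 39, 4.

[19] C. Tosh and S. Dasgupta. 2017. Diameter-Based Active Learning. In *ICML*.

[20] C. Wu. 2026. The Complexity of Oracle-Efficient Realizable Transductive Learning. arXiv:2611.28757.

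[21] Z. Zhuo and V. Nagarajan. 2025. A Simple Approximation Algorithm for Optimal Decision Tree. arXiv:2505.15641.
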